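# Bandit Smooth Convex Optimization: A Proof with One Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Eldan and Koren stated that an efficient algorithm attains regret $O(\sqrt d\,T^{5/8}\log T)$ in bandit optimization of smooth convex losses. Their theorem is false as written: we show that their algorithm can suffer regret $\Omega(T^{3/4})$, and that no algorithm meets their bound uniformly in $d$ and $T$. Their guarantee for large $T$ does hold for a different algorithm, and we give a short proof of it. In fact, the proof gives regret $O(d^2\sqrt T\log T)$ for all bounded convex losses. It follows the expectation of a single potential function and uses no focus region or concentration inequality.

## 1 Introduction

In bandit convex optimization, an adversary secretly fixes convex functions $f_1,\dots,f_T$ on a convex body $K\subset\mathbb R^d$. On round $t$, a player picks $y_t\in K$, pays $f_t(y_t)$, and learns only this number. The player's *regret* compares the expected total payment with that of the best single point of $K$.

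Flaxman et al. [5] obtained sublinear regret using one-point gradient estimates, and Saha and Tewari [13] obtained $\widetilde O(T^{2/3})$ for smooth losses. Dekel, Eldan and Koren [4, Theorem 9] stated that averaging consecutive estimates improves this to $\widetilde O(T^{5/8})$. Hu et al. [9] pointed out that their lower bounds for gradient oracles invalidate this claim. The faulty step follows Eq. (16) of [4]. There, a past gradient estimate is replaced by its conditional mean inside a product with the current iterate, although the iterate depends on that estimate.

Valid proofs of the rate come from algorithms with regret $\mathrm{poly}(d,\log T)\sqrt T$. The first efficient one is the kernel method of Bubeck, Lee and Eldan [2]. Fokkema et al. [6] gave a Newton method, building on [15, 10], and Bakhtiari et al. [1] reached $\widetilde O(d^{3/2}\sqrt T)$. The analyses in [2, 6, 1] maintain a *focus region* on which a model of the loss can be trusted, and they control the estimated model by concentration. Like Hazan and Li [7], they restart when the regret is certifiably negative.

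The closest earlier work is that of He and Zhang [8]. They obtain $\widetilde O(d^{3/2}\sqrt T)$ using bounded perturbations, rank-one updates and a cheap restart test, with no projections. Our algorithm has the same architecture. The theorems of [1, 8] are stronger than ours: they save a factor of about $\sqrt d$ and hold with high probability against adaptive adversaries. The contribution here is the short proof. (Our comparison with [8] rests on its algorithm and theorem, not on a line-by-line reading of its proof.)

Three devices keep the argument short. First, the potential grows only linearly with the distance to the comparator, so one convexity inequality pays for curvature updates at every distance. Second, a slight inflation of the sampling ellipsoid, akin to the decay of the inverse covariance in [6], absorbs the second-order errors round by round. Third, a reweighting of the sampling distribution bounds the feedback wherever the ellipsoid is. As a result, we never have to show that the center stays near $K$, that the ellipsoid stays well conditioned, or that any estimate is close to its mean.

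## 2 Preliminaries

### 2.1 Bandit Convex Optimization

The losses $f_t:K\to[0,1]$ are convex and fixed in advance, and
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T f_t(y_t)-\inf_{x\in K}\sum_{t=1}^T f_t(x).$$
In [4] the losses are also $L$-Lipschitz and $H$-smooth, and $K$ has diameter $D$. Our upper bound does not involve these quantities.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb E_t$ for expectation given the rounds before $t$. Uniform averages over the unit ball $\mathbb B$ and the unit sphere $\mathbb S$ are denoted by $\mathbb E_{\mathbb B}$ and $\mathbb E_{\mathbb S}$.

### 2.2 Estimated Gradients and Curvature

Let $\nu$ be the law of the following pair $(\xi,z)$. The bit $\xi\in\{0,1\}$ is fair, and $z$ is uniform on $\mathbb S$ if $\xi=1$ and uniform on $\mathbb B$ if $\xi=0$. Put
$$J=J(\xi,z)=\xi\,zz^\top-(1-\xi)\,I/d .$$

As in [5], the divergence theorem gives $\mathbb E_{\mathbb B}\nabla\psi=d\,\mathbb E_{\mathbb S}[\psi(z)z]$ for Lipschitz $\psi$. A convex $\varphi:\mathbb R^d\to\mathbb R$ is Lipschitz on $\mathbb B$. Taking $\psi=\varphi$ and $\psi=z_i\varphi$ therefore yields
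$$g:=\mathbb E_{\mathbb B}\nabla\varphi=2d\,\mathbb E_\nu[\varphi(z)\xi z],\qquad Q:=\mathbb E_{\mathbb B}[z\nabla\varphi(z)^\top]=2d\,\mathbb E_\nu[\varphi(z)J].\tag{1}$$

### 2.3 Self-Concordant Barriers

As in [4], we are given a $\vartheta$-self-concordant barrier for $K$. We use it only to choose coordinates.

**Theorem 1** (Nesterov [12, Theorems 4.1.5 and 4.2.6]). *Let $R$ be a $\vartheta$-self-concordant barrier for a convex body $K$, with minimizer $x_0$, and let $E=\{z:z^\top\nabla^2R(x_0)z\le1\}$. Then $x_0+E\subseteq K\subseteq x_0+(\vartheta+2\sqrt\vartheta)E$.*

An affine change of coordinates preserves convexity and regret. We may thus assume that
$$\mathbb B\subseteq K\subseteq\kappa\mathbb B,\qquad \kappa=\vartheta+2\sqrt\vartheta .$$

### 2.4 Extending the Losses

We use the extension of Fokkema et al. [6], which adapts one of Mhammedi [11]. Let $\gamma(x)=\inf\{\lambda>0:x\in\lambda K\}$ be the gauge of $K$. For $\epsilon\in(0,\frac12]$, define
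$$\pi(x)=\max\Big\{1,\frac{\gamma(x)}{1-\epsilon}\Big\},\qquad F_t(x)=\pi(x)\,f_t\Big(\frac{x}{\pi(x)}\Big)+\frac{\pi(x)-1}{\epsilon}.$$

**Lemma 2** ([6]). *The function $F_t$ is convex on $\mathbb R^d$ and equals $f_t$ on $(1-\epsilon)K$.*

For completeness, a proof is given in Appendix A.1.

## 3 Main Result

The algorithm keeps a center $x_t$, a matrix $A_t$, and the sum $a_t$ of its steps since the last restart. Each step is measured in the coordinates of the ellipsoid at the time it is taken. For $T\ge3$, set
$$\Lambda=\log(\kappa T),\qquad \delta=\frac1{36d\Lambda},\qquad \eta=\frac1{60\sqrt T},\qquad \epsilon=\frac{50d}{\delta\sqrt T}.$$
If $\epsilon>\frac12$, the bound below exceeds $T$ and the player may always choose $0$. We assume from now on that $\epsilon\le\frac12$.

---

**Algorithm 1**

**Initialize:** $(x_1,A_1,a_1)=(0,\kappa I,0)$.

**For** $t=1,\dots,T$:

1. Draw $(\xi_t,z_t)$ with density proportional to $\pi(x_t+\delta A_tz)$ with respect to $\nu$.
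2. Let $X_t=x_t+\delta A_tz_t$. Play $y_t=X_t/\pi(X_t)$ and set $\ell_t=f_t(y_t)+\big(1-1/\pi(X_t)\big)/\epsilon$.
3. Set $q_t=\eta\ell_t$, $\;b_t=12q_t\xi_tz_t$, and $M_t=q_tJ(\xi_t,z_t)-360q_t^2I$.
4. Update $A_{t+1}=A_t(I+M_t)^{-1}$, $\;x_{t+1}=x_t-A_{t+1}b_t$, and $a_{t+1}=a_t-b_t$.
5. If $|a_{t+1}|>5$, reset $(x_{t+1},A_{t+1},a_{t+1})$ to $(0,\kappa I,0)$.

---

Since $0\le\ell_t\le2/\epsilon$ and $\eta/\epsilon=\delta/(3000d)$, we always have
$$0\le q_t\le\tfrac1{360},\qquad \|M_t\|\le2q_t,\qquad |b_t|\le12q_t\le1.\tag{2}$$
In particular, $I+M_t$ is positive definite and $\det A_t>0$.

**Theorem 3.** *For all convex $f_1,\dots,f_T:K\to[0,1]$, Algorithm 1 satisfies*
$$\mathcal R(T)\le10^4\,d^2\sqrt T\,\log(\kappa T).$$
*In particular, $\mathcal R(T)\le10^4\sqrt d\,T^{5/8}\log(\kappa T)$ whenever $T\ge d^{12}$. In expectation, a round takes $O(\kappa d)$ samples from $\nu$ and evaluations of $\gamma$, and $O(\kappa d^3)$ arithmetic operations.*

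This gives the asymptotic guarantee of [4, Theorem 9] on every convex body and for a larger class of losses. It departs from the literal statement in two ways: the algorithm is different, and the factor $\sqrt d$ requires $T$ to be large relative to $d$. Both departures are necessary, although we do not claim that the threshold $d^{12}$ is sharp.

**Proposition 4.**

*(i) Let $K=[-1,1]$, $R(x)=-\log(1-x^2)$ and $f_t(x)=(1+x^2)/2$. The algorithm of [4], with the tuning in their Theorem 9, has regret $\Omega(T^{3/4})$.*

*(ii) Let $K=\mathbb B$ and $T\ge d^2$. For every algorithm, there are convex, $1$-Lipschitz, $1$-smooth losses with values in $[0,1]$ on which its regret is $\Omega(d\sqrt T)$.*

Part (i) refutes the tuned bound of [4], and hence also the general bound from which it is derived. Part (ii) adapts a lower bound of Shamir [14] to bounded losses; see [3] for the earlier lower bound for linear losses. At $T=d^3$ it gives $\Omega(d^{5/2})$, whereas $\sqrt d\,T^{5/8}\log T=3d^{19/8}\log d$, and $H,L,D,\vartheta$ are all absolute constants. Proposition 4 plays no role in the proof of Theorem 3.

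## 4 Analysis

Fix $x^\star\in K$, and let $C$ consist of the $2d$ points $(1-2\epsilon)x^\star\pm\epsilon e_i$. Each $c\in C$ has $\gamma(c)\le1-\epsilon$ and is a convex combination of $x^\star$ and $\pm e_i/2$, with weight $2\epsilon$ on the latter. Hence
$$0\le F_t(c)=f_t(c)\le f_t(x^\star)+2\epsilon.\tag{3}$$

Write $\langle u\rangle=\sqrt{1+|u|^2}$. For $w,a\in\mathbb R^d$, put $u=w+a$ and define
$$V(w,a)=\tfrac12|w|^2-\tfrac12|u|^2+7\langle u\rangle=7\langle u\rangle-a\cdot u+\tfrac12|a|^2 .$$
This is the usual potential $\frac12|w|^2$ of gradient descent, corrected so that it grows linearly in $w$. Adding the log-determinant familiar from online Newton methods gives our potential,
$$\Phi(x,A,a)=\frac1{2d}\sum_{c\in C}V\big(A^{-1}(c-x),a\big)+36\delta\log\det(A/\kappa).$$
Let $\Phi_t=\Phi(x_t,A_t,a_t)$ and $\tau=6\eta\delta/d$. By (2), each $\Phi_t$ is a bounded random variable.

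**Lemma 5.** *We have $\Phi_1\le10$ and $\Phi_{T+1}\ge-1$, and for every $t$,*
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\tau\big(f_t(x^\star)-\mathbb E_tf_t(y_t)+3\epsilon\big).$$

*Proof of Theorem 3.* Take expectations in Lemma 5 and sum over $t$. Since $x^\star$ is arbitrary,
$$\mathcal R(T)\le\frac{11}\tau+3\epsilon T=(110+150)\frac{d\sqrt T}{\delta}=9360\,d^2\Lambda\sqrt T .$$
For $T\ge d^{12}$ we have $d^2\sqrt T\le\sqrt d\,T^{5/8}$. The running time is checked in Appendix A.5. ∎

### 4.1 Proof of Lemma 5

We need three facts, each proved in a few lines in Appendix A. The first relates the estimates to the regret. It places no restriction on the point $v$, which is why no focus region is needed.

**Lemma 6.** *For every convex $\varphi:\mathbb R^d\to\mathbb R$ and all $v,\theta\in\mathbb R^d$ with $|\theta|\le1$,*
$$2d\;\mathbb E_\nu\big[\varphi(z)\,\big(\xi z\cdot v+\theta^\top Jv-3\operatorname{tr}J\big)\big]\le\varphi(v)-\mathbb E_\nu\varphi(z).$$

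The second describes one update. Thanks to the term $-360q_t^2I$ in $M_t$, its error does not depend on $w$. We abbreviate $J_t=J(\xi_t,z_t)$.

**Lemma 7.** *For every $w\in\mathbb R^d$ there is a vector $\theta$, depending only on $w$ and $a_t$, such that $|\theta|\le1$ and*
$$V(w+M_tw+b_t,\;a_t-b_t)-V(w,a_t)\le12q_t\big(\xi_tz_t\cdot w+\theta^\top J_tw\big)+7200q_t^2 .$$

The third explains why we use $2d$ comparators. A small ellipsoid is far from at least one of them, and this offsets the log-determinant.

**Lemma 8.** *If $\det A>0$ and $|a|\le6$, then $\Phi(x,A,a)\ge\frac12|a|^2-1$.*

*Proof of Lemma 5.* Since $C\subseteq\kappa\mathbb B$, we have $\Phi_1\le7\sqrt2<10$. Lemma 8 gives $\Phi_{T+1}\ge-1$. Just before a reset we have $5<|a_{t+1}|\le6$, so the potential is at least $11.5$ by Lemma 8. A reset therefore lowers the potential, and it suffices to bound the change in Step 4.

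For $c\in C$, let $w_c=A_t^{-1}(c-x_t)$ and $v_c=w_c/\delta$. Step 4 sends $w_c$ to $w_c+M_tw_c+b_t$. So Lemma 7 applies, with a vector $\theta_c$ that is determined before round $t$. Next, apply the inequality $-\log(1+s)\le-s+s^2$, valid for $|s|\le\frac12$, to the eigenvalues of $M_t$:
$$-\log\det(I+M_t)\le-q_t\operatorname{tr}J_t+364\,d\,q_t^2 .$$
As $36\delta d\le1$, these bounds add up to
$$\Phi_{t+1}-\Phi_t\le\frac{12\eta\delta}{2d}\sum_{c\in C}\ell_t\big(\xi_tz_t\cdot v_c+\theta_c^\top J_tv_c-3\operatorname{tr}J_t\big)+9000\eta^2\ell_t^2.\tag{4}$$

Let $Z=\mathbb E_\nu\pi(x_t+\delta A_tz)\ge1$, and let $\varphi(z)=F_t(x_t+\delta A_tz)/Z$, which is convex. Since $\ell_t=F_t(X_t)/\pi(X_t)$, the reweighting in Step 1 gives
$$\mathbb E_t[\ell_t\,h(\xi_t,z_t)]=\mathbb E_\nu[\varphi(z)h(\xi,z)]$$
for every bounded measurable $h$. In particular, $\mathbb E_\nu\varphi=\mathbb E_t\ell_t$. Also, $\varphi(v_c)=F_t(c)/Z\le f_t(x^\star)+2\epsilon$ by (3). By Lemma 6, the first term on the right of (4) has conditional mean at most
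$$\tau\big(f_t(x^\star)+2\epsilon-\mathbb E_t\ell_t\big).$$

For the second term, write $\ell_t=f_t(y_t)+r_t$, where $0\le r_t\le1/\epsilon$. Our parameters satisfy $9000\eta^2=\tau\epsilon/2$, so
$$9000\eta^2\ell_t^2\le\tau\epsilon(1+r_t^2)\le\tau(\epsilon+r_t).$$
When we add the two bounds, the terms $\mathbb E_tr_t$ cancel, and the lemma follows. ∎

## A Proofs

### A.1 Proof of Lemma 2

The function $P(x,\lambda)=\lambda f_t(x/\lambda)+(\lambda-1)/\epsilon$ is a perspective plus an affine function. It is therefore jointly convex on $\{\lambda>0,\ \lambda\ge\gamma(x)\}$.

Fix $x$ and let $p=\pi(x)$. Then $(1-\epsilon)p\ge\gamma(x)$, and $0\le f_t\le1$ gives
$$P(x,p)-P(x,(1-\epsilon)p)\ge-(1-\epsilon)p+p>0 .$$
By convexity, $P(x,\cdot)$ is increasing on $[p,\infty)$. Thus $F_t(x)=\min_{\lambda\ge\pi(x)}P(x,\lambda)$, which is convex because $P$ and $\pi$ are. On $(1-\epsilon)K$ we have $\pi=1$, so $F_t=f_t$ there. ∎

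### A.2 Proof of Lemma 6

Let $g$ and $Q$ be as in (1), and put $\Delta_v(z)=\varphi(v)-\varphi(z)-\nabla\varphi(z)\cdot(v-z)\ge0$. The difference $\Delta_0(z)-\Delta_v(z)$ equals $\nabla\varphi(z)\cdot v$ plus a constant. Since $\mathbb E_{\mathbb B}z=0$ and $|\theta\cdot z|\le1$,
$$\begin{aligned}\theta^\top Qv&=\mathbb E_{\mathbb B}\big[(\theta\cdot z)(\Delta_0-\Delta_v)\big]\le\mathbb E_{\mathbb B}[\Delta_0+\Delta_v]\\&=\varphi(0)+\varphi(v)-2\,\mathbb E_{\mathbb B}\varphi-g\cdot v+2\operatorname{tr}Q .\end{aligned}$$
Jensen's inequality gives $\varphi(0)\le\mathbb E_{\mathbb B}\varphi$, and then $\mathbb E_{\mathbb B}\Delta_0\ge0$ gives $\operatorname{tr}Q\ge0$. Taking the trace in (1) shows that $\mathbb E_\nu\varphi-\mathbb E_{\mathbb B}\varphi=\operatorname{tr}Q/(2d)\le\operatorname{tr}Q$. Therefore
$$g\cdot v+\theta^\top Qv-3\operatorname{tr}Q\le\varphi(v)-\mathbb E_\nu\varphi ,$$
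which by (1) is the claim. ∎

### A.3 Proof of Lemma 7

Drop the index $t$. Put $u=w+a$, $m=Mw$ and $\theta=(7u/\langle u\rangle-a)/12$. Since $|a|\le5$, we have $|\theta|\le1$ and $|w|\le6\langle u\rangle$.

The update sends $u$ to $u+m$. Concavity of the square root gives $\langle u+m\rangle\le\langle u\rangle+(2u\cdot m+|m|^2)/(2\langle u\rangle)$. Expanding the other terms of $V$ exactly, we obtain
$$V(w+m+b,a-b)-V(w,a)\le b\cdot w+12\,\theta\cdot m+\Big[\frac{7|m|^2}{2\langle u\rangle}+b\cdot m+\frac{|b|^2}2\Big].$$
By (2), $|m|\le12q\langle u\rangle$ and $|b|\le12q$, so the bracket is at most $720q^2\langle u\rangle$. On the other hand,
$$12\,\theta\cdot w=\Big(\frac{7u}{\langle u\rangle}-a\Big)\cdot(u-a)\ge(7\langle u\rangle-7)-5\langle u\rangle-7|a|+|a|^2\ge2\langle u\rangle-20 .$$
Since $m=qJw-360q^2w$, it follows that
$$12\,\theta\cdot m\le12q\,\theta^\top Jw-720q^2\langle u\rangle+7200q^2 .$$
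The terms in $\langle u\rangle$ cancel, and substituting $b=12q\xi z$ completes the proof. ∎

### A.4 Proof of Lemma 8

Let $u_c=A^{-1}(c-x)+a$. As $|a|\le6$, the term of $\Phi$ indexed by $c$ satisfies $V\ge|u_c|+\frac12|a|^2$. The two vectors $u_c$ associated with $\pm e_i$ differ by $2\epsilon A^{-1}e_i$. The triangle, AM–GM and Hadamard inequalities then give
$$\frac1{2d}\sum_{c\in C}|u_c|\ge\frac\epsilon d\sum_{i=1}^d|A^{-1}e_i|\ge\epsilon(\det A)^{-1/d}=:s .$$
Since $\epsilon\ge1/T$ and $\Lambda\ge1$,
$$36\delta\log\det(A/\kappa)=\frac{\log(\epsilon/\kappa)-\log s}{\Lambda}\ge-1-s .$$
Adding these bounds proves the lemma. ∎

### A.5 Running Time

The matrix $I+M_t$ is a multiple of $I$ plus a matrix of rank at most one, so Step 4 takes $O(d^2)$ operations.

For Step 1, use rejection sampling. Draw $(\xi,z)$ from $\nu$ and accept with probability $\pi(x_t+\delta A_tz)/N$, where $N=1+2|x_t|+2\delta\|A_t\|_F$ and $\|\cdot\|_F$ is the Frobenius norm. This ratio is at most one because $\gamma(x)\le|x|$ and $\epsilon\le\frac12$. A trial costs $O(d^2)$ operations and one evaluation of $\gamma$, and it does not query $f_t$.

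Since $\pi(x)\ge|x|/\kappa$ and $z$ is symmetric, we have $\kappa Z\ge\max\{|x_t|,\ \delta\,\mathbb E_\nu|A_tz|\}$. Moreover,
$$\mathbb E_\nu|A_tz|\ge\frac{\mathbb E_{\mathbb S}|A_tz|^2}{2\|A_t\|_F}=\frac{\|A_t\|_F}{2d}.$$
The expected number of trials is thus $N/Z\le1+2\kappa+4\kappa d$. ∎

### A.6 Proof of Proposition 4

**(i)** Let $T$ be a large eighth power. The tuning of [4] is $\delta=T^{-3/16}$, $\eta=T^{-5/8}$ and $k=T^{1/8}$, which satisfies their condition $12k\eta\le\delta$. Their algorithm plays $y_t=x_t+\delta u_t/\sqrt{R''(x_t)}$, where $u_t$ is a uniform sign, and forms $\hat g_t=f_t(y_t)u_t\sqrt{R''(x_t)}/\delta$. With the weights in their Eq. (5), the iterates satisfy
$$R'(x_t)=\bar G_t:=\frac1{k+1}\sum_{i=0}^kG_{t-i},\qquad G_t=-\eta\sum_{1\le s<t}\hat g_s .$$

Put $\sigma=\eta/\delta=T^{-7/16}$ and $D_t=G_{t+1}-G_t$. From $\frac12\le f_t\le1$ and $2\le R''\le(2+|R'|)^2$ we get
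$$\mathbb E_tD_t=-\eta x_t,\qquad D_t^2\ge\sigma^2/2,\qquad |D_t|\le\sigma(2+|\bar G_t|).$$

Let $n_t=2+|G_t|$. We claim that $|D_t|\le2\sigma n_t$. If this holds before time $t$, then $n_{t-i}\le(1-2\sigma)^{-k}n_t\le2n_t$ for $0\le i\le k$, because $k\sigma\to0$. Hence $2+|\bar G_t|\le2n_t$, and the claim follows by induction. The same bounds give $|G_t-\bar G_t|\le4k\sigma n_t$.

Now let $\psi(s)=s^2/(1+s^2)$. We show by Taylor's theorem that, for an absolute constant $C_0$,
$$\mathbb E_t\psi(G_{t+1})-\psi(G_t)\ge\sigma^2/5-C_0\,\eta x_t^2.\tag{5}$$

- Suppose $|x_t|\le\frac1{10}$. Then $|\bar G_t|\le2.1|x_t|$, so $|G_t|\le2.1|x_t|+O(k\sigma)$. Thus $G_t$ and $G_{t+1}$ lie in $[-\frac14,\frac14]$, where $\psi''\ge1$ and $|\psi'(s)|\le2|s|$. The left side of (5) is at least $\sigma^2/4-O(\eta x_t^2+\eta k^2\sigma^2)$. This suffices because $\eta k^2\to0$.
- Suppose $|x_t|>\frac1{10}$. We have $|\psi'|\le1$, $|\psi''(s)|=O((2+|s|)^{-2})$ and $|D_t|\le2\sigma n_t$. The left side of (5) is therefore at least $-\eta-O(\sigma^2)$. This suffices because $\sigma^2\le\eta\le100\eta x_t^2$.

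Sum (5) over $t$, using $0\le\psi\le1$ and $T\sigma^2=T^{1/8}$. This gives
$$\mathcal R(T)=\frac12\sum_t\mathbb Ey_t^2\ge\frac12\sum_t\mathbb Ex_t^2\ge\frac{T^{1/8}/5-1}{2C_0\eta}=\Omega(T^{3/4}).$$

**(ii)** Let $r=c_0T^{-1/4}$ for a small absolute constant $c_0\le1$, so that $dr^2\le1$. For a sign $s$, put $h_s(x)=x^2-sr^2\sin(x/r)$. Then $1\le h_s''\le3$, and the minimizer of $h_s$ lies in $[-r/2,r/2]$. Also $h_s(sr/2)\le-r^2/5$, whereas $h_s(x)\ge0$ when $sx\le0$.

Draw independent uniform signs $s_1,\dots,s_d$. Independently, draw i.i.d. variables $\zeta_t$ with density $\rho^2$, where $\rho\ge0$ is a fixed Lipschitz function supported on $[\frac14,\frac34]$. The losses
$$f_t(x)=\zeta_t+\frac18\sum_{i=1}^dh_{s_i}(x_i)$$
are convex, $1$-Lipschitz, $1$-smooth and $[0,1]$-valued on $\mathbb B$. Their common coordinatewise minimizer lies in $\mathbb B$. Each pair $(t,i)$ thus contributes a nonnegative amount to the regret, and it contributes at least $r^2/40$ when $s_iy_{t,i}\le0$.

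Condition on the player's random seed and on all signs other than $s_i$. Flipping $s_i$ changes any loss value by at most $r^2/4$. Given the same past, the two laws of the next observation therefore have Hellinger affinity $1-O(r^4)$. Integrating one round at a time, the two laws of the whole transcript have affinity at least $1-O(Tr^4)=1-O(c_0^4)$.

For small $c_0$, their total variation distance is at most $\frac12$, so $\Pr(s_iy_{t,i}\le0)\ge\frac14$. The average regret is then at least $dTr^2/160=\Omega(d\sqrt T)$, and some fixed sequence of losses forces at least this much. ∎
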